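# Share and share unalike: How far a pilot can predict shared variants across many populations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A sequencing study that spans several cancer types or ancestries is often designed to find out which variants the groups have in common. Its planners would like to know beforehand how many variants will turn out to be private to one group, how many will be seen in several, and how many in all. Shen et al. [2024] posed the problem of predicting shared variants from a pilot and gave a Bayesian nonparametric method for two populations. That work leaves open how far any such method can be trusted, and how the answer changes with the number of populations.

We answer both questions without a prior on the variant frequencies. Suppose there are $d$ populations and $n$ candidate variants, and the completed study is $t$ times as large as the pilot. We call the largest $t$ at which a count can be predicted accurately its *horizon*. We determine the horizon, up to constant factors, for every count defined by the number of populations in which a variant is seen.

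**Related work.** Gravel [2014] and Masoero et al. [2022] predict new variants in one population. For unseen species in one population, the horizon is of order $\log n$ [Orlitsky et al., 2016, Valiant and Valiant, 2016]; Polyanskiy and Wu [2019] and Eriksson [2026] give finer error bounds.

The closest result to ours is due to Raghunathan et al. [2017]. They show that the horizon for the *total* number of new elements remains of order $\log n$ for any number of populations. For other statistics they give an optimization method, which they evaluate empirically. Inclusion–exclusion writes any shared count in terms of $2^d$ totals, so their rate yields a horizon of at least order $(\log n)/d$. Stolf et al. [2026] give Bayesian predictions of pairwise sharing among many sites. We know of no earlier matching upper and lower bounds for shared counts as $d$ grows.

**Our contribution.** We prove that the number of variants seen in at least $r$ of the $d$ populations has horizon

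$$t\asymp \log n\cdot\frac{\log(er)}{r}\sqrt{\frac{d}{d-r+1}},$$

whenever this quantity exceeds a constant multiple of $\log^2(er)$. The constants do not depend on $r$ or $d$.

The law is not monotone in $r$. Sharing by all populations can be predicted about $\sqrt d$ times as far as sharing by half of them. We obtain the corresponding law for every symmetric sharing pattern and for the whole sharing spectrum (Section 2), and we list special cases in Section 3. Our predictors are classical, but we construct them from quantum query algorithms.

## 2 Setup and our results

**Setup.** We use the likelihood of Shen et al. [2024]. A sample from population $i\in\{1,\dots,d\}$ exhibits variant $j$ with probability $\theta_{i,j}\in[0,1]$, independently across samples and variants. Population $i$ contributes $N_i$ samples to the pilot and $M_i$ to the follow-up. The pilot sizes may differ, and $T_i=N_i+M_i=tN_i$ with $t\ge2$.

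Let $W_j$ be the number of populations in which variant $j$ has been seen when the study ends. A *pattern* is a nonzero function $f:\{0,\dots,d\}\to\{0,1\}$ with $f(0)=0$. Our target is

$$S_f=\sum_j f(W_j).$$

The corresponding count in the pilot is observed, so predicting $S_f$ is the same as predicting its change during the follow-up. The minimax risk is

$$\mathcal R(f)=\inf_{\hat S}\ \sup_\theta\ \frac1n\,\mathbb E|\hat S-S_f|.$$

Here $\hat S$ is any function of the pilot, and $\theta$ is any frequency array for $n$ variants.

Call $r$ a *jump* of $f$ if $f(r)\ne f(r-1)$. Let $R$ be the largest jump, and define

$$L=\log(eR),\qquad \kappa(r)=\frac{r}{\log(er)}\sqrt{\frac{d-r+1}{d}},\qquad \kappa_f=\max_{r\text{ a jump of }f}\kappa(r).$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Subscripts show any dependence on parameters.

**Our theoretical results.** The single number $\kappa_f$ determines the horizon.

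**Theorem 1** (Horizon of every pattern). *Let $f$ be any pattern on any number of populations.*

*(a) Let $\varepsilon\in(0,1)$. If $\log n\ge C_\varepsilon(t+L^2)\kappa_f$ and $\min_iN_i\ge C_\varepsilon(RL+\log(nd))$, then $\mathcal R(f)\le\varepsilon$.*

*(b) If $t\ge CL^2$, $n\ge C$ and $\log n\le c\,t\kappa_f$, then $\mathcal R(f)\ge c$, whatever the pilot sizes.*

So the horizon has order $(\log n)/\kappa_f$ once $\log n\ge C_\varepsilon L^2\kappa_f$ and the pilot meets the size condition. We can also predict all patterns together. Define the *sharing spectrum* by $H(w)=\#\{j:W_j=w\}$ for $1\le w\le d$.

**Corollary 1** (The whole spectrum). *Theorem 1 holds for predicting $H$ under the loss $n^{-1}\sum_w|\hat H(w)-H(w)|$, with $R=d$ and with $d/\log(ed)$ in place of $\kappa_f$.*

Shen et al. [2024] allow infinitely many variants, with finitely many per sample. They also count a variant as new only if it is absent from the entire pilot. Our next result covers both conventions. Let $U_r$ count the variants that are absent from the pilot and are seen in at least $r$ populations in the follow-up.

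**Theorem 2** (Infinitely many variants). *Let $f(w)=\mathbf 1(w\ge r)$. Take the supremum in the risk over countable arrays with*

$$\sum_{i,j}T_i\theta_{i,j}\le n\,r\log(er).\tag{1}$$

*Then both parts of Theorem 1 hold. They also hold with $U_r$ in place of $S_f$, provided that $t\ge Cr\log(er)$ in part (b).*

The left side of (1) is the expected number of variant calls in the study. A variant needs about $r\log(er)$ calls to be seen reliably in $r$ prescribed populations. For $r=1$, this is the normalization of Orlitsky et al. [2016] and Raghunathan et al. [2017], up to a constant.

**Our method for making predictions.** Consider a quantum algorithm that evaluates $f(W_j)$ by querying the completed study. Its expected output is a bounded polynomial of low degree. We show that the mean of such a polynomial can be estimated from the pilot (Appendix S2). Each query adds about $t$ to the required $\log n$, but a query to a fraction $\alpha$ of the study adds only about $\alpha t$.

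The factor $\log(er)$ in the horizon comes from exploiting these cheaper queries (Appendix S3). If $W_j$ has large variance, a rough count suffices. If it has small variance, then most populations that will exhibit the variant do so early. Almost all queries can then go to a fraction of order $1/\log r$ of the study.

For the lower bound, we compose three moment-matching constructions: within one population, within a block of populations, and across blocks (Appendix S5).

Quantum proofs of classical results are surveyed by Drucker and de Wolf [2011], and Wang [2026] applies quantum arguments to functional estimation. Apart from its logarithm, $\kappa_f$ has the same order as the expression of Razborov [2003] for the quantum communication complexity of symmetric predicates.

## 3 Consequences and comparisons

**Special cases.** Under the conditions above, the horizons are as follows.

| Variants counted | Order of the horizon |
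|---|---|
| Seen at all, private to one population, or seen in at least two | $\log n$ |
| Seen in at least $r$, or exactly $r$, populations, $r\le d/2$ | $\log n\cdot\log(er)/r$ |
| Seen in at least half, or the whole spectrum | $\log n\cdot\log(ed)/d$ |
| Missing from fewer than $s$ populations, $s\le d/2$ | $\log n\cdot\log(ed)/\sqrt{ds}$ |
| Seen in all populations | $\log n\cdot\log(ed)/\sqrt d$ |

**Summary.** Adding populations costs nothing when the sharing level $r$ is fixed. The hardest question is whether a variant is seen in half of the populations, and it is as hard as predicting the whole spectrum. Even there, the optimal horizon exceeds the inclusion–exclusion guarantee by a factor of order $\log d$. For variants seen everywhere, the gain is of order $\sqrt d\log d$. Our lower bounds apply to every method, so a Bayesian prediction beyond these horizons must rely on its prior.

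**Discussion.** Our results concern the information in the pilot. We have not optimized the constants, and we make no claim about running time or performance on real data. The range $t<CL^2$ is not settled by our lower bound. Sharp horizons for patterns that distinguish among populations also remain to be found.

# Appendix

## S1 Method for prediction

For $\lambda\in[0,\infty)^d$, write $\lambda_S=\sum_{i\in S}\lambda_i$ and $|\lambda|=\sum_i\lambda_i$. Let $W$ be a sum of independent Bernoulli$(1-e^{-\lambda_i})$ variables, and put

$$F_f(\lambda)=\mathbb Ef(W),\qquad \omega(\lambda)=\min\{1,|\lambda|/(RL)\},\qquad u=6t.$$

Since $r(d-r+1)\ge d$, we have $\kappa(r)\ge\sqrt r/\log(er)\ge c$.

We say that a function $G$ has *cost* at most $A$ if $G(\lambda)=\mathbb Eh(Y)$ for all $\lambda$, where $|h|\le A$ and the $Y_i\sim\text{Poisson}(\lambda_i/u)$ are independent. Cost satisfies the triangle inequality. By thinning, it does not increase when $G(\lambda)$ is replaced by $G(\alpha\lambda)$ with $\alpha\le1$.

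Our first lemma is the smoothed Good–Toulmin estimator of Orlitsky et al. [2016].

**Lemma S1.** *For $\alpha,\rho>0$ and any set $S$ of populations, there is a function $G$ of cost at most $e^{\alpha u\rho}$ with $|G(\lambda)-e^{-\alpha\lambda_S}|\le e^{-\rho}(1-e^{-\alpha\lambda_S})$.*

*Proof.* Put $v=\alpha u$. If $v\le2$, then $(1-v)^{Y_S}$ is unbiased and bounded by 1.

Otherwise, let $q_k=\mathbb P(\text{Poisson}(\rho)\ge k)$ and $h=(1-v)^{Y_S}q_{Y_S}$. Markov's inequality gives $|h|\le e^{\rho(v-2)}$. With $x=\lambda_S/u$, the mean of $h$ is $e^{-x}\phi((v-1)x)$, where $\phi(y)=\sum_kq_k(-y)^k/k!$. We have $\phi(0)=1$ and $\phi'+\phi=e^{-\rho}J_0(2\sqrt{\rho y})$. The Bessel function satisfies $|J_0|\le1$, so $|\phi(y)-e^{-y}|\le e^{-\rho}(1-e^{-y})$. The claim follows. □

The upper bounds rest on the following approximation result, which we prove in Appendices S2–S4.

**Proposition S2.** *Let $A=\exp\{C_\varepsilon(t+L^2)\kappa_f\}$.*

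*(a) For every pattern $f$, there is a function $G$ of cost at most $A$ with $G(0)=0$ and $|G-F_f|\le\varepsilon$.*

*(b) For $f(w)=\mathbf 1(w\ge r)$, there are functions $G_1,G_2$ of cost at most $A$ with $|G_1G_2-F_f|\le\varepsilon\omega$.*

*Proof of the upper bounds in Theorems 1 and 2.* It suffices to obtain risk $C\varepsilon$. Fix one variant, drop its index, and set $\lambda_i=T_i\theta_i$ and $N=\min_iN_i$.

*The target.* We have

$$0\le e^{-\lambda_i}-(1-\theta_i)^{T_i}\le\lambda_i^2e^{-\lambda_i}/T_i\le(1-e^{-\lambda_i})/N.$$

So we can couple the true number of populations with $W$ so that it is at least $W$ and differs from $W$ with probability at most $\mathbb EW/N$. If $\mathbb EW\le4RL/\varepsilon$, this probability is at most $\varepsilon\omega$, because $\mathbb EW\le|\lambda|$ and $N\ge4RL/\varepsilon^2$. Otherwise $\omega=1$, and Chebyshev's inequality gives $\mathbb P(W<R)\le4/\mathbb EW\le\varepsilon$. In both cases, the expected contribution of the variant to $S_f$ is within $\varepsilon\omega$ of $F_f(\lambda)$.

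Apply the same argument separately to the pilot and the follow-up. The expected contribution to $U_r$ is then within $2\varepsilon\omega$ of $e^{-|\lambda|/t}F_f((1-1/t)\lambda)$. Lemma S1 with $e^{-\rho}=\varepsilon/(RL)$ approximates the first factor within $\varepsilon\omega$, at cost $(RL/\varepsilon)^6$.

Each target is therefore approximated by a product of at most three functions of controlled cost. The error is at most $C\varepsilon$ in Theorem 1 and at most $C\varepsilon\omega$ in Theorem 2. Since $\log(RL)\le CL^2\kappa_f$, the hypothesis on $n$ makes the product of the costs at most $n^{1/6}$. It also gives $RL\le n^{1/3}$.

*The predictor.* For each variant and population, draw three independent Poisson$(N_i/6)$ batch sizes, and count the variant in three consecutive batches of samples. With unlimited samples, we would obtain three independent copies of $Y$. We treat samples beyond the pilot as not exhibiting the variant. This changes the counts with probability at most

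$$\sum_i\theta_i\,\mathbb E\big(\text{Poisson}(N_i/2)-N_i\big)_+\le\sum_i\theta_i\,e^{N_i/2}2^{-N_i}\le e^{-N/6}dRL\,\omega.$$

Let $h$ be the product of the estimators of the factors, applied to separate batches. Then $|h|\le n^{1/6}$ and $h(0)=0$. By the condition on $N$, the truncation adds bias at most $\varepsilon\omega$. Let $\hat S$ be the sum of $h$ over the variants seen in the pilot.

*The risk.* In Theorem 1 there are $n$ variants, and in Theorem 2 we have $\sum_j\omega(\lambda_j)\le n$. So the total bias is at most $C\varepsilon n$. The expected number of variants ever seen is at most $nRL$. By independence across variants, $\hat S$ and the target each have variance at most $n^{1/3}\cdot nRL\le n^{5/3}$. The risk is thus at most $C\varepsilon+2n^{-1/6}\le C\varepsilon$. Averaging over the batch sizes removes the randomization without increasing the risk. □

*Proof of Corollary 1.* We have $\max_r\kappa(r)\asymp\kappa(\lceil d/2\rceil)\asymp d/\log(ed)$. The lower bound follows from Theorem 1(b) with $f(w)=\mathbf 1(w\ge\lceil d/2\rceil)$.

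For the upper bound, build $\hat S_f$ for each of the fewer than $2^d$ patterns. Each $\hat S_f-S_f$ is a sum of $n$ independent terms bounded by $2n^{1/6}$. Hoeffding's inequality and $d\le\log n$ give

$$\mathbb E\max_f|\hat S_f-S_f|\le C\varepsilon n+C\sqrt d\,n^{2/3}\le C\varepsilon n.$$

Choose $\hat H$ to minimize $\max_f|\sum_wf(w)\hat H(w)-\hat S_f|$. Then $\sum_w|\hat H(w)-H(w)|\le4\max_f|\hat S_f-S_f|$. □

## S2 From query algorithms to predictors

A *study of exposure $\alpha$* is a random set of populations that contains each $i$ independently with probability $1-e^{-\alpha\lambda_i}$. A *readout* of a study is specified by a partition of the populations into $b$ blocks, together with $a$ subsets of each block, called *tests*. For each block, the readout records the vector in $\{0,1\}^a$ that says which tests meet the study. A quantum query gives access to these vectors in superposition over blocks.

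**Proposition S3.** *Consider finitely many independent studies $k=1,2,\dots$ with exposures $\alpha_k$, whose readouts have at most $b$ blocks and $a_k$ tests per block. Suppose a quantum algorithm has output in $[-1,1]$ and, on every input, makes at most $Q_k$ queries to readout $k$. For every $\rho\ge1$, its expected output is within $e^{-\rho}$, uniformly in $\lambda$, of a function $G$ with*

$$\log\operatorname{cost}(G)\le C\sum_k\Big[(1+t\alpha_kk^2)(a_kQ_k+\rho+k)+Q_k\log(2b)\Big].\tag{S1}$$

*By averaging, the same holds if the blocks and tests are chosen at random.*

The proof uses the slow growth of bounded low-degree polynomials, in the spirit of Sherstov [2013].

*Proof.* First consider one study. Let $\mathcal P$ be the span of the functions of its readout that depend on at most $D$ blocks, with the supremum norm on $(\{0,1\}^a)^b$. Fix $p\in\mathcal P$ with $\|p\|\le1$.

*Step 1: An exponential sum.* Write $p=\sum_{|I|\le D}p_I$, where

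$$p_I(y)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}p(y_J,0)$$

and $(y_J,0)$ sets the blocks outside $J$ to zero. The function $p_I$ is bounded by $2^{|I|}$ and depends on $a|I|$ bits. Expand it in products of indicators that tests miss the study. The absolute coefficients sum to at most $2^{|I|}3^{a|I|}$. Each product is the indicator that the study misses some set $S$. Hence the mean of $p$ at exposure $z$ is

$$\Phi(z)=\sum_Sc_Se^{-z\lambda_S},\qquad\sum_S|c_S|\le(1+2b3^a)^D,$$

with coefficients that are linear in $p$ and free of $\lambda$.

*Step 2: A bound at complex exposures.* Let $\operatorname{Re}z\ge0$. By inclusion–exclusion, the law of one block continues to a complex measure $\sigma$ of total mass 1 and norm at most $3^a$. By analytic continuation, $\Phi(z)$ is the integral of $p$ against the product of these measures.

Let $\pi$ be the probability measure proportional to $|\operatorname{Re}\sigma|+|\operatorname{Im}\sigma|$, and let $\Lambda=8\cdot3^a$. For $x,y\in[-1,1]$,

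$$\pi+x(\operatorname{Re}\sigma-\pi)/\Lambda+y\operatorname{Im}\sigma/\Lambda$$

is a probability measure. Integrate $p$ against the product of these measures over blocks. The result is a polynomial in $(x,y)$ of degree at most $D$ that is bounded by 1 on $[-1,1]^2$. Its value at $(\Lambda,\mathrm i\Lambda)$ is $\Phi(z)$.

By Bernstein's growth bound, a polynomial of degree $D$ bounded by 1 on $[-1,1]$ has modulus at most $(2|\zeta|+1)^D$ at any complex $\zeta$. Applying it in each variable gives $|\Phi(z)|\le e^{CaD}$.

*Step 3: Extrapolation.* Suppose we observe independent $Y_i\sim\text{Poisson}(\alpha_0\lambda_i)$. If $\alpha\le\alpha_0$, then $\sum_Sc_S(1-\alpha/\alpha_0)^{Y_S}$ is unbiased for $\Phi(\alpha)$.

Otherwise, put $\zeta_0=1-\alpha_0/\alpha$ and $\Gamma(\zeta)=\Phi(\alpha_0/(1-\zeta))=\sum_l\gamma_l\zeta^l$. Then $\Gamma(\zeta_0)=\Phi(\alpha)$, and $|\Gamma|\le e^{CaD}$ on the unit disc. For $|\zeta|\le1/2$,

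$$\Gamma(\zeta)=\mathbb E\sum_Sc_S\Big(\frac{-\zeta}{1-\zeta}\Big)^{Y_S},$$

and the integrand is bounded by $\sum_S|c_S|$. By Cauchy's estimate, its $l$th Taylor coefficient $\hat\gamma_l$ is bounded by $2^l\sum_S|c_S|$. It is unbiased for $\gamma_l$.

We use the weights of Babenko [1958] and estimate $\Phi(\alpha)$ by $\sum_{l<J}(\zeta_0^l-\zeta_0^{2J-l})\hat\gamma_l$. This estimator is linear in $p$ and bounded by $2^J\sum_S|c_S|$. Its bias has modulus

$$\zeta_0^J\Big|\sum_l\gamma_l\zeta_0^{|l-J|}\Big|\le e^{-J\alpha_0/\alpha}e^{CaD},$$

because the sum is the Poisson integral, at $\zeta_0$, of the boundary values of $\zeta^{-J}\Gamma(\zeta)$.

*Step 4: Several studies.* With all other readouts fixed, the expected output of the algorithm lies in the space $\mathcal P_k$ defined above with $D=2Q_k$. This is the polynomial method of Beals et al. [2001]: each query increases by at most one the number of blocks on which a term of an amplitude depends. So the expected output is an element of $\bigotimes_k\mathcal P_k$ with supremum norm at most 1.

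Split the Poisson counts into independent parts, giving study $k$ the exposure $\alpha_0=1/(2k^2u)$. Take $J=\lceil12t\alpha_kk^2(Ca_kQ_k+\rho+k+1)\rceil$. Step 3 gives a random linear functional on $\mathcal P_k$ whose mean is within $e^{-\rho-k-1}$, in norm, of the true expectation.

Apply these independent functionals one study at a time. Their norms multiply, which gives (S1). The bias is at most $\prod_k(1+e^{-\rho-k-1})-1\le e^{-\rho}$. □

## S3 Counting populations with cheap queries

In this section, write $s=d-r+1$, $m=\min(r,s)$, $\ell=\log(er)$ and $\kappa=\kappa(r)$. We consider a function $g:\{0,\dots,d\}\to[-1,1]$ in two cases.

- In the *low case*, $r\le d/2$ and $g$ is constant on $\{w\ge r\}$. Here $m=r$ and $\kappa\ell\asymp r$.
- In the *high case*, $r>d/2$ and $g$ is constant on $\{w<r\}$. Here $m=s$ and $\kappa\ell\asymp\sqrt{ds}$.

Call $\lambda$ *sharp* if $\operatorname{Var}W\le\sqrt r$ and $\mathbb EW$ is within $r^{3/4}$ of a jump of $g$.

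**Proposition S4.** *Let $\delta\in(0,1)$ and $r\ge r_0(\delta)$. In either case there is a function $G$ with $\log\operatorname{cost}(G)\le C_\delta(t+\ell^2)\kappa$ and*

$$|G(\lambda)-F_g(\lambda)|\le Cr^{-1/20}+C\delta\,\mathbf 1(\lambda\text{ is sharp}).$$

Let $X=W$ in the low case and $X=d-W$ in the high case. In the rest of this section we regard $g$ as a function of $X$, so that it is constant on $\{X\ge m\}$. Put

$$\mu=\mathbb EX,\quad v=\operatorname{Var}X\le\mu,\quad\Delta=r^{1/20},\quad B=10\Delta\sqrt m,\quad X_{\max}=m+4B.$$

For large $r$ we have $X_{\max}\le\min(2r,41\Delta m)$.

### S3.1 Subroutines

We use three facts from Brassard et al. [2002]. Suppose a unitary routine outputs a marked item with probability $x$, and that we can test whether an item is marked. A *use* is a call to the routine, its inverse or the test.

1. One round of amplitude amplification makes three calls to the routine or its inverse, and one test. It multiplies the probability of each marked item by $(3-4x)^2$.
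2. If $x>0$, a marked item can be found with $O(x^{-1/2})$ uses in expectation, without knowing $x$.
3. With $O(M\ell)$ uses, we can estimate $\sqrt x$ within $1/M$, except with probability $1/r$. This is the median of $O(\ell)$ runs of amplitude estimation.

*Listing.* Suppose the routine outputs each element of a set $I$ with probability at least $p$. Apply fact 2 repeatedly, unmarking the items already found. We list $\min(n_0,|I|)$ elements with $O(\sum_{j\le n_0}(jp)^{-1/2})$ uses in expectation. By Markov's inequality, a fixed budget of $O(\sqrt{n_0/p}/\delta')$ uses suffices, except with probability $\delta'$.

*Pool counts.* In the low case, assign the populations independently and uniformly to $r$ pools, which serve as blocks. To count a pool at *depth* $l$, partition it uniformly at random into $l^2$ cells, $l$ times independently, and test every cell. Report the largest number of positive cells in any of the $l$ partitions. This uses $l^3$ tests per block. The report is monotone in the study and never exceeds the true count.

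Suppose the study contains at most $2r$ populations. A pool holds more than $l$ of them with probability at most $e^22^{-l}$. Otherwise, each partition separates them with probability at least $1/2$. Hence

$$\mathbb P(\text{a given pool is miscounted})\le9\cdot2^{-l}.\tag{S2}$$

### S3.2 A rough count

**Lemma S5.** *Given a study of exposure 1, we can find a nonnegative integer within $\Delta$ of $\min(X,X_{\max})$, except with probability $O(1/r)$. We need $O(\ell^3)$ tests per block and $O(\kappa\ell^4/\sqrt\Delta)$ queries.*

*Proof.* In the high case, each population is its own block and its own test. Apply fact 3 to the probability $X/d$ that a uniform population is absent, and truncate the resulting estimate of $X$ at $X_{\max}$. The error is at most $2\sqrt{dX_{\max}}/M$. So $M=O(\sqrt{ds/\Delta})$ gives error at most $\Delta/2$ before rounding.

In the low case, count the pools at depth $l=\lceil2\log_2r\rceil$, and let $X'$ be the sum of the reports. By (S2) and monotonicity, $\min(X',2r)=\min(X,2r)$ except with probability $9/r$. The ratio $X'/(rl^2)$ is the probability that the report of a uniform pool is at least an independent uniform element of $\{1,\dots,l^2\}$. Apply fact 3 with $M=O(rl^2/\Delta)$, then truncate and round. □

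### S3.3 An exact count

Set $\eta=\delta/10^4$ and $K=\lfloor\log r/(2\log(1/\eta))\rfloor$. Then $K\ge c_\delta\ell$, $r^{-1/(2K)}\le\eta$ and $10^K\le r^{1/8}$.

**Lemma S6.** *There is an algorithm on $K$ independent studies with*

$$\alpha_k\le k/K,\qquad a_k\le C_\delta k^3,\qquad Q_k\le C_\delta\kappa\ell(3/5)^k$$

*that has the following property. The studies determine a copy of $X$. If $v\le\sqrt r$ and $\mu\le X_{\max}$, then the probability that $X\le X_{\max}$ and the algorithm fails to return $\min(X,m)$ is at most $C\delta$.*

We correct a guess by successive searches, as Buhrman et al. [2007] do. In the high case we also use the nested amplification of Høyer et al. [2003].

*Proof.* Put $z_i=e^{-\lambda_i}$. In both cases $\mathbb EW\le2r$. For $\alpha=k/K$, Hölder's inequality gives

$$\sum_iz_i^\alpha(1-z_i)\le v^\alpha(\mathbb EW)^{1-\alpha}\le2r\cdot r^{-\alpha/2}\le2r\eta^k.\tag{S3}$$

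*Low case.* Study $k$ has exposure $k/K$, and $X$ is the size of study $K$. All studies use the same pools. Let $V_k$ be the vector of pool reports in study $k$ at depth $l_k=\lceil(2k/K)\log_2r\rceil\le C_\delta k$. Let $V$ be the vector of true pool counts in study $K$.

Studies $k$ and $K$ disagree on population $i$ with probability at most $2z_i^{k/K}(1-z_i)$. On a pool where they agree, $V_k$ is a depth-$l_k$ report for study $K$. By (S2) and (S3), the expected number of pools where $V_k\ne V$, counted on the event $X\le2r$, is at most

$$4r\eta^k+9r2^{-l_k}\le13r\eta^k.$$

Outside a further event of probability $C\delta$, this number is at most $r100^{-k}$ for every $k$, by Markov's inequality. We may also assume $V_K=V$, by (S2).

The algorithm reads $V_1$ with $r$ queries. For $k=2,\dots,K$, it lists the at most $2r100^{1-k}$ pools where $V_k$ differs from the stored vector $V_{k-1}$, and reads their new values. It starts from a uniform pool and allows failure probability $\delta2^{-k}$. This takes $O(\delta^{-1}2^kr10^{-k})$ queries, all to study $k$. The sum of the entries of $V_K$ is $X$.

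*High case.* Every study has exposure $1/K$, and each population is its own block and test. Let $I_k$ be the set of populations absent from all of studies $1,\dots,k$, and let $I_0$ contain every population. Then $X=|I_K|$ has the required law.

We have $\mathbb E|I_k\setminus I_K|=\sum_i(z_i^{k/K}-z_i)$, which is bounded by (S3). Outside an event of probability $\delta$, we may therefore assume

$$|I_k\setminus I_K|\le d100^{-k}\quad\text{for all }k.$$

We also assume $X\le X_{\max}$, as the statement allows.

Let $h$ be the largest integer in $[0,K]$ such that $h=0$ or $9^hX_{\max}\le d/2$. Let $\mathcal A_0$ output a uniform population. Let $\mathcal A_k$ be one round of amplification of $\mathcal A_{k-1}$ with marked set $I_k$. Then $\mathcal A_h$ makes $O(3^{h-k})$ queries to each study $k\le h$.

By induction, $\mathcal A_k$ outputs each element of $I_k$ with a common probability $p_k\le9^k/d$, where

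$$p_k=p_{k-1}(3-4x_k)^2,\qquad x_k=p_{k-1}|I_k|.$$

Moreover,

$$\sum_{k=1}^hx_k\le\sum_{k=1}^h9^{k-1}\big(X_{\max}/d+100^{-k}\big)\le\tfrac18.$$

It follows that $p_h=(9^h/d)\prod_{k\le h}(1-4x_k/3)^2\ge9^h/(2d)$. Use $\mathcal A_h$ to list up to $38s$ elements of $I_h$, with failure probability $\delta$. This takes $O(\delta^{-1}\sqrt{ds}\,3^{-k})$ queries to each study $k\le h$. If $h=K$, we now know $\min(X,s)$.

Suppose $h<K$. Then $9^{h+1}X_{\max}>d/2$, so $X_{\max}>r^{7/8}/2$. Since $4B\le40r^{0.55}$, we get $X_{\max}\le2s$ for large $r$. Hence $d<36\cdot9^hs$ and $|I_h|\le2s+d100^{-h}\le38s$. So the list contains all of $I_h$.

For $k=h+1,\dots,K$, list the at most $d100^{1-k}$ elements of $I_{k-1}\setminus I_k$. Start from a uniform population and allow failure probability $\delta2^{-k}$. As $I_{k-1}$ is already known, only study $k$ is queried, $O(\delta^{-1}d5^{-k})$ times. Since $d<6\cdot3^h\sqrt{ds}$, this is $O(\delta^{-1}\sqrt{ds}\,(3/5)^k)$. At the end we know $I_K$. □

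### S3.4 Combining the two counts

*Proof of Proposition S4.* We may assume that $g$ is not constant. Extend it as a constant beyond $d$. Call a half-integer a *break* if $g$ differs at its two neighboring integers. All breaks lie in $(0,m)$. Let $\bar g(x)$ be the average of $g(x+1),\dots,g(x+\lceil\Delta^2\rceil)$.

Run Lemma S5 independently on three studies of exposure 1, numbered $K+1,K+2,K+3$. Call the results $\hat X_1,\hat X_2,\hat X_3$. Take the first of the following branches that applies.

1. If $\hat X_1$ is more than $B$ from every break, output $g(\hat X_1)$.
2. If $|\hat X_1-\hat X_2|>\Delta^4$, output $\bar g(\hat X_3)$.
3. Otherwise, run Lemma S6 on studies $1,\dots,K$ and output $g$ of its result.

*Accuracy.* Call an event *rare* if its probability is $O(1/\Delta)$. Let $x$ be the distance from $\mu$ to the nearest break. Since $v\le\mu\le m+x$, Chebyshev's inequality shows that $|X-\mu|>(x+B)/10$ is rare. As $\Delta\le B/10$, this has three consequences.

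- If $x<B/2$, branch 1 is rare.
- If $x\ge B/2$, then $g(\hat X_1)$ and $g(X)$ equal the same fixed value, outside a rare event.
- If $x>2B$, branches 2 and 3 are rare.

So branch 1 always contributes error $O(1/\Delta)$. It remains to treat branches 2 and 3 when $x\le2B$. In that case $\mu\le X_{\max}$, and $X>X_{\max}$ is rare. The outputs of these two branches are independent of the choice of branch.

A sum of independent Bernoulli variables is unimodal, and its atoms are at most $C/\sqrt v$. Shifting $X$ by $k$ therefore changes its law by at most $Ck/\sqrt v$ in total variation.

If $v\le\Delta^6$, branch 2 is rare by Chebyshev's inequality. If $v>\Delta^6$, the shift bound gives $|\mathbb E\bar g(X)-\mathbb Eg(X)|\le C/\Delta$. Since $\bar g$ is $(2/\Delta^2)$-Lipschitz, branch 2 then has bias $O(1/\Delta)$.

If $v>\Delta^{10}=\sqrt r$, branch 3 is rare by the bound on atoms. Otherwise $\lambda$ is sharp, and branch 3 has bias $O(\delta+1/\Delta)$ by Lemma S6.

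*Cost.* Apply Proposition S3 with $\rho=\log r$ and $b\le2r$. In (S1), the terms involving $Q_1,\dots,Q_K$ sum to at most

$$C_\delta\,\kappa\ell\sum_k(3/5)^k\big[(1+tk^3/K)k^3+\ell\big]\le C_\delta(t+\ell^2)\kappa.$$

The terms involving $Q_{K+1},Q_{K+2},Q_{K+3}$ sum to at most $Ct\kappa\ell^9/\sqrt\Delta\le Ct\kappa$. The remaining terms sum to at most $Ct\ell^4$, which is at most $Ct\kappa$ because $\kappa\ge\sqrt r/\ell$. □

## S4 Proof of Proposition S2

It suffices to obtain errors $C\varepsilon$ and $C\varepsilon\omega$. Write $f=g_1+g_2$, where $g_1(w)=f(\min(w,\lfloor d/2\rfloor))$, and discard a summand if it is zero. Then $g_1$ is in the low case with $r$ its largest jump, and $g_2$ is in the high case with $r$ its smallest jump. Both values of $r$ are jumps of $f$. We treat each summand $g$ separately. Fix a sufficiently large $r_0=r_0(\varepsilon)$.

*Small $r$.* If $r<r_0$, then $g$ extends to a function $\mathbb N\to\{-1,0,1\}$ that is constant from $2r_0$ on. There are finitely many such functions.

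The sequences $(y^w)_{w\ge0}$ with $0<y<1$ span a dense subspace of the sequences tending to zero. Indeed, a summable sequence that annihilates all of them has zero generating function. Since $g(0)=0$, we can therefore approximate $g(w)$ uniformly within $\varepsilon/r_0^2$ by a finite sum $\sum_lc_l(1-y_l^w)$. The approximation is exact at $w=0$.

We have $\mathbb Ey^W=\mathbb Ee^{-\lambda_S}$, where $S$ contains each population independently with probability $1-y$. Lemma S1 now gives a function of cost $e^{C_\varepsilon t}$ within $2\varepsilon r_0^{-2}\min(1,|\lambda|)$ of $F_g$. This suffices for both parts, with $G_2=1$ in part (b).

*Large $r$, part (a).* Apply Proposition S4 with $\delta=\varepsilon$. Then subtract the constant $G(0)$, which is at most $C\varepsilon$ in absolute value.

*Large $r$, part (b).* Here $R=r$ and $L=\ell$. Let $G_1$ be given by Proposition S4 with $\delta=\varepsilon$.

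Suppose $\lambda$ is sharp. The populations with $e^{-\lambda_i}\ge r^{-1/4}$ contribute at most $r^{1/4}\operatorname{Var}W\le r^{3/4}$ to $\mathbb EW$. So at least $r/4$ populations have $\lambda_i>\frac14\log r$, and $\omega(\lambda)\ge1/20$. Thus, for every $\lambda$,

$$|G_1-F_f|\le Cr^{-1/20}+C\varepsilon\omega.$$

Let $1-G_2$ be the function from Lemma S1 with $S$ the set of all populations, $\alpha=10(\log r)/r$ and $\rho=\log r$. The logarithm of the cost of $G_2$ is at most $Ct$. We have $0\le G_2\le\min(2,20\ell^2\omega)$ and $|1-G_2|\le1$. Hence $G_2|G_1-F_f|\le C\varepsilon\omega$ for large $r$.

It remains to bound $|1-G_2|F_f$. If $|\lambda|\ge r/10$, then $|1-G_2|\le2/r\le20\ell\omega/r$. If $|\lambda|<r/10$, then

$$F_f(\lambda)\le|\lambda|^r/r!\le(e|\lambda|/r)^r\le10\ell(e/10)^r\omega.$$

Both bounds are at most $\varepsilon\omega$ for large $r$. □

## S5 Lower bounds

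We write $\|\cdot\|$ for the total variation norm of a signed measure. Moment matching for Poisson mixtures is used as in Wu and Yang [2019]. The way we compose the constructions adapts dual block composition; see Bun and Thaler [2022].

### S5.1 A moment-matching lemma

The nodes below are a variant of those used by Špalek [2008].

**Lemma S7.** *For every $\eta\in(0,1)$ and real $B\ge1$, there are laws $p_0,p_1$ on the integers in $[0,B]$ and an integer $D\ge\max(1,c_\eta\sqrt B)$ with the following properties. Their moments of order less than $D$ agree, their means are at most 41, and*

$$p_0(0)\ge1-\eta,\qquad p_1(1)\ge1-\eta,\qquad p_1(0)=0.$$

*Proof.* Let $A=\lceil40/\eta\rceil$ and $k=\lfloor\sqrt{B/A}\rfloor$. If $k<2$, take point masses at 0 and 1, and $D=1$. Otherwise, put

$$P(x)=x(1-x)\Big(1-\frac x{2A}\Big)\prod_{i=1}^k\Big(1-\frac x{Ai^2}\Big).$$

Give each root $x$ the weight $w(x)=1/P'(x)$. Up to a constant, these weights form a divided difference, so they annihilate polynomials of degree less than $D=k+2$. We have $w(0)=1$ and $w(1)\le-1$.

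At $x=Ai^2$, we use $|1-i^2/2|\ge i^2/4$ and

$$\prod_{l\le k,\ l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(k-i)!\,(k+i)!}{2(k!)^2}\ge\frac12.$$

These give $x|w(x)|\le16/i^2$. At $x=2A$, the bound $\prod_{i\le k}|1-2/i^2|\ge|\sin(\pi\sqrt2)|/(\pi\sqrt2)>1/5$ gives $x|w(x)|\le10$.

Hence $\sum_{x>1}x|w(x)|\le40$ and $\sum_{x>1}|w(x)|\le\eta$. The positive and negative parts of $w$ have the same mass, which lies in $[1,1+\eta]$. Normalize them to obtain $p_0$ and $p_1$. □

### S5.2 Frequencies that the pilot cannot distinguish

For a signed measure $\nu$ on frequency vectors $\lambda$, let $\Pi\nu=\int\bigotimes_i\text{Poisson}(\lambda_i/t)\,d\nu(\lambda)$.

**Proposition S8.** *Let $r$ be a jump of $f$, let $\ell=\log(er)$, and suppose $t\ge C\ell^2$. There is a signed measure $\nu$ on $[0,\infty)^d$ of total mass zero such that*

$$\|\nu\|\le\tfrac{13}{12},\qquad\int F_f\,d\nu\ge0.24,\qquad\int|\lambda|\,d|\nu|\le Cr\ell,\qquad\|\Pi\nu\|\le e^{-ct\kappa(r)}.$$

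*Proof.* Let $s=d-r+1$, $m=\min(r,s)$, $q=d/s$ and $b=2m-1$. If $r<s$, form $b$ blocks of one population each and set $\lambda_i=0$ for all other populations. If $s\le r$, divide all populations into $b$ blocks whose sizes differ by at most one. In both cases every block has size at least $q/4$, the blocks contain $d'\le2r$ populations in total, and $b\sqrt q\ge r/\sqrt q=\ell\kappa(r)$.

The symmetric Boolean function $x\mapsto f(d'-|x|)$ on $\{0,1\}^b$ changes value between the two middle levels, $m-1$ and $m$. Paturi [1992] shows that a polynomial approximating such a function within $1/3$ has degree at least $c_0b$, for an absolute $c_0\in(0,1]$. By linear programming duality, there is a function $\psi$ orthogonal to all polynomials of degree less than $c_0b$ with

$$\sum_x|\psi(x)|=1,\qquad\sum_x\psi(x)f(d'-|x|)\ge\tfrac13.$$

Fix an absolute $\eta\le1/2$ with $4\eta^{c_0/2}\le1/12$. We apply Lemma S7 twice, with parameter $\eta/2$.

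*Step 1: One population.* Let $a=\log(200r)\le6\ell$ and $B=(c_1t/a)^2\ge1$, where $c_1$ is a small absolute constant. Let $\pi_0,\pi_1$ be the laws from Lemma S7, scaled by $a$. Both are supported on $\{0\}\cup[a,aB]$. The law $\pi_0$ gives mass at least $1-\eta/2$ to zero, and $\pi_1$ gives it none.

The Poisson means are at most $aB/t=c_1\sqrt B$. Expand the Poisson probabilities as power series and use the matching moments. For small $c_1$,

$$\tau:=\|\Pi\pi_0-\Pi\pi_1\|\le\sum_{j\ge D}\frac{(2c_1\sqrt B)^j}{j!}\le e^{-D+2ec_1\sqrt B}\le e^{-ct/\ell}.$$

Since $t\ge C\ell^2$, we may assume $2r\sqrt\tau\le1$.

*Step 2: One block.* For a block of size $p$, apply Lemma S7 with $B=p$, obtaining $p_0,p_1$ and $D'\ge c\sqrt q$. Given a bit $x$, draw $k\sim p_x$ and a uniform $k$-subset $I$ of the block. Draw the $\lambda_i$ independently, from $\pi_0$ on $I$ and from $\pi_1$ elsewhere. With probability at least $1-\eta$, exactly $x$ of these coordinates are zero.

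The law of the Poisson counts in the block is

$$R_x=\sum_S\mathbb P_x(S\subseteq I)\,(\Pi\pi_0-\Pi\pi_1)^{\otimes S}\otimes(\Pi\pi_1)^{\otimes S^c}.$$

The probability $\mathbb P_x(S\subseteq I)$ is the mean of a polynomial of degree $|S|$ in $k$. So it does not depend on $x$ when $|S|<D'$. Therefore

$$\|R_1-R_0\|\le\sum_{l\ge D'}\binom pl\tau^l\le\tau^{D'/2}(1+\sqrt\tau)^p\le e^{-ct\sqrt q/\ell}=:\tau'.$$

*Step 3: All blocks.* Given $x\in\{0,1\}^b$, draw the blocks independently, using the bit $x_\beta$ in block $\beta$. Set a flag $\xi_\beta=1$ whenever the number of zero coordinates in that block differs from $x_\beta$. Using independent extra randomness in each block, enlarge this event so that $\mathbb P_x(\xi_\beta=1)=\eta$ exactly.

We cancel the effect of the flagged blocks with a device of Sherstov [2012]. Let $k_0=\lfloor c_0b/2\rfloor$ and $\xi_J=\prod_{\beta\in J}\xi_\beta$. Define

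$$\phi(\xi)=\sum_{|J|\le k_0}(-1)^{|J|}\xi_J,\qquad\nu(E)=(1-\eta)^{-b}\sum_x\psi(x)\,\mathbb E_x\big[\phi(\xi)\mathbf 1(\lambda\in E)\big].$$

The mean of $\phi(\xi)$ does not depend on $x$, so $\nu$ has total mass zero.

Bonferroni's inequalities give $|\phi(\xi)-\mathbf 1(\xi=0)|\le\sum_{|J|=k_0+1}\xi_J$. So the outcomes with $\xi\ne0$ carry total absolute weight at most

$$(1-\eta)^{-b}2^b\eta^{k_0+1}\le(4\eta^{c_0/2})^b\le\tfrac1{12}.$$

The outcomes with $\xi=0$ contribute $\sum_x\psi(x)\operatorname{Law}_x(\lambda\mid\xi=0)$. Hence $\|\nu\|\le13/12$.

When $\xi=0$, exactly $|x|$ coordinates in the blocks vanish and the others are at least $a$. Then $|F_f(\lambda)-f(d'-|x|)|\le2re^{-a}=1/100$. It follows that

$$\int F_f\,d\nu\ge\tfrac13-\tfrac1{100}-\tfrac1{12}=0.24.$$

Given any values of the flags, each coordinate has conditional mean at most $41a/\eta$. This gives $\int|\lambda|\,d|\nu|\le Cr\ell$.

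Finally, we bound $\Pi\nu$. In the term of $\phi$ indexed by $J$, write the law of the counts in each block $\beta\notin J$ as $R_0+x_\beta(R_1-R_0)$, and expand the product. Let $S$ be the set of blocks where the difference is chosen. The resulting term has norm at most $(\tau')^{|S|}$, and it depends on $x$ only through the bits in $J\cup S$. So $\psi$ annihilates it unless $|J|+|S|\ge c_0b$, which forces $|S|\ge c_0b/2$. There are at most $3^b$ pairs $(J,S)$. Since $t/\ell$ is large,

$$\|\Pi\nu\|\le\big(6(\tau')^{c_0/2}\big)^b\le e^{-ctb\sqrt q/\ell}\le e^{-ct\kappa(r)}.\qquad\square$$

### S5.3 Proof of the lower bounds in Theorems 1 and 2

Take a jump $r$ with $\kappa(r)=\kappa_f$, and let $\nu$ be given by Proposition S8. Its positive and negative parts have equal mass, less than 1. Add the same atom at $\lambda=0$ to each, obtaining probability measures $\nu_+$ and $\nu_-$ with $\nu_+-\nu_-=\nu$.

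Let $J=\lfloor c_2n\rfloor$, where $c_2$ is a small absolute constant. Under hypothesis $\pm$, draw $\lambda_1,\dots,\lambda_J$ independently from $\nu_\pm$, and set $\theta_{i,j}=1-e^{-\lambda_{i,j}/T_i}$. All other variants have frequency zero. The array is always admissible in Theorem 1. Since $T_i\theta_{i,j}\le\lambda_{i,j}$, Markov's inequality shows that it satisfies (1) except with probability $1/20$.

We can generate the pilot for variant $j$ in population $i$ by assigning Poisson$(\lambda_{i,j}/t)$ points uniformly to the $N_i$ samples, and recording which samples receive a point. So the total variation distance between the two laws of the pilot is at most $J\|\Pi\nu\|$. By the hypotheses on $n$, this is at most $1/10$.

Under hypothesis $\pm$, the count $S_f$ is Binomial$(J,\int F_f\,d\nu_\pm)$. The two means differ by at least $J/5$. By Chebyshev's inequality, $S_f$ is within $J/20$ of its mean, except with probability $100/J\le1/20$.

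Given any predictor $\hat S$, test between the hypotheses by comparing $\hat S$ with the midpoint of the two means. Under one hypothesis, this test errs with probability at least $9/20$, and then $\hat S$ is at least $J/10$ from the correct mean. Under that hypothesis, with probability at least $7/20$, the array is admissible and $|\hat S-S_f|\ge J/20$. Hence $\mathcal R(f)\ge c$.

For $U_r$, apply Proposition S8 with $t-1$ in place of $t$, and set $\theta_{i,j}=1-e^{-\lambda_{i,j}/M_i}$. Then $T_i\theta_{i,j}\le2\lambda_{i,j}$. A variant counts toward $U_r$ with probability $e^{-|\lambda|/(t-1)}F_f(\lambda)$. When $t\ge Cr\ell$ with $C$ large enough, the integral of this probability against $\nu$ is at least

$$0.24-\frac1{t-1}\int|\lambda|\,d|\nu|\ge\frac15.$$

The same testing argument applies. □
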